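# Undecidable convergence rates for ℓ¹-regularization with non-injective filter banks

Claude

*Autonomous unpublished manuscript*

**Key words:** sparsity promoting regularization, non-injective operator, variational source condition, convergence rates, filter bank, undecidability

**MSC:** 65J20, 47A52, 03D35, 03D78

**Abstract**

Known convergence rates for ℓ¹-regularization with non-injective operators depend on range conditions that have to be checked case by case. We prove that no algorithm can decide whether such rates hold, and that there need not be any computable rate. We construct one shift-invariant operator on ℤ with finitely many rational filter coefficients and assign to every computer program a rational impulse as exact data. If the program halts, Tikhonov regularization converges at the linear rate. If it does not, no variational source condition holds, and the worst-case distance to the norm minimizing solutions decays more slowly than every computable index function, whatever the parameter choice. All these solutions decay geometrically, and the columns of the operator may be chosen to form a tight frame.

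For rational filter banks containing the unit impulses and finitely supported rational data, uniqueness of the norm minimizing solution restores a computable rate. This rate can still be slower than any prescribed computable one. On ℤ² we give a single finitely described equation whose norm minimizing solutions no algorithm can approximate to prescribed accuracy.

## 1 Setting and notation

### 1.1 Setting

Let $A$ be a bounded linear operator from $\ell^1$ into a real Hilbert space $Y$. We consider a solvable equation

$$Ax=y^\dagger \tag{1.1}$$

and data $y^\delta$ with $\|y^\delta-y^\dagger\|_Y\le\delta$. Approximate solutions are the minimizers of

$$T_\alpha^{y^\delta}(x):=\frac1p\|Ax-y^\delta\|_Y^p+\alpha\|x\|, \tag{1.2}$$

where $p\ge1$, $\alpha>0$, and a norm without subscript is an $\ell^1$-norm. Let $S$ be the set of norm minimizing solutions of (1.1), and let $\|S\|$ be their common norm.

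The standard route to error estimates is a variational source condition

$$\beta\operatorname{dist}(x,S)\le\|x\|-\|S\|+\varphi(\|Ax-y^\dagger\|_Y)\quad\text{for all }x\in\ell^1. \tag{1.3}$$

Here $\beta>0$, and $\varphi$ is an index function: continuous, strictly increasing and zero at zero. For concave $\varphi$ and suitable $\alpha$, condition (1.3) bounds the distance of all minimizers of (1.2) to $S$ by $O(\varphi(\delta))$, see [6]. Our lower bounds concern

$$E(\delta):=\sup_{\|y^\delta-y^\dagger\|_Y\le\delta}\ \inf\bigl\{\operatorname{dist}(x,S): x\text{ minimizes }T_\alpha^{y^\delta}\text{ for some }\alpha>0\bigr\}.$$

They therefore apply to every parameter choice, even one that knows $S$.

In finite dimensions, (1.3) always holds with linear $\varphi$ by Hoffman's error bound [9]. In infinite dimensions, rates under injectivity-type assumptions are given in [8, 3, 11]. Flemming and Gerth [7] proved (1.3) for every injective weak\*-to-weak continuous operator, with linear $\varphi$ if the solution is sparse, and asked whether injectivity can be dropped. For non-injective operators, Flemming [6] characterized (1.3) with linear $\varphi$ by a family of range conditions, which he verified by hand in three examples. Under related conditions he derived rates from the decay of non-sparse solutions.

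This leaves two questions. Can one find out from $A$ and $y^\dagger$ which rate holds? And does at least some explicit rate hold if the operator is well behaved and the solutions decay quickly? We show that both answers are negative for finite filter banks, the operators of convolutional sparse coding [14].

- For one fixed filter bank on $\mathbb Z$, no algorithm distinguishes data with the linear rate from data with no computable rate (Theorem 5.1).
- Rates remain undecidable for unique norm minimizing solutions, although some computable rate then exists (Section 6).
- No other algorithm can guarantee a prescribed accuracy. On $\mathbb Z^2$ this is so for a single right-hand side (Section 7).

For finite matrices, checking recovery conditions is NP-hard [18], but decidable. The non-computability results for basis pursuit in [1, 2] concern finite-dimensional problems whose input is accessible only through approximations. Here the input is exact. Non-computable rates go back to Specker [17], and [13] obtains them, as well as convex solution sets without computable points, for computable fixed point problems. We borrow the computability arguments of that tradition. Such examples, however, build an infinite computation into the definition of the problem. A finite filter leaves no room for this, so the computation has to be carried out by the norm minimization itself.

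Our construction combines two known ideas: linear programs can evaluate circuits [5], and piecewise linear recursions can simulate computers [10, 16]. We add a mechanism that turns the running time of a computation into regularization error.

### 1.2 Filter banks

A *filter bank* on $\mathbb Z^d$ is an operator from $\ell^1(\mathbb Z^d,\mathbb R^m)$ to $Y=\ell^2(\mathbb Z^d,\mathbb R^{m'})$ of the form

$$[Ax]_k=\sum_jA_jx_{k-j},$$

with rational matrices $A_j$, only finitely many of which are non-zero. Enumerating the components puts it into the setting above. We have $d=1$ except in Theorem 7.2. A sequence is *sparse* if it has finite support, and *finite* if in addition its entries are rational.

A filter bank has *standard form* if

$$x=(\rho,w),\qquad Ax=\rho+Bw$$

with another filter bank $B$. Its columns then contain the unit impulses and form a frame of $Y$, and finite data always have the sparse solution $(y^\dagger,0)$. The set $S$ consists of the pairs $(y^\dagger-Bw,w)$ for which $w$ minimizes

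$$\Phi(w):=\|y^\dagger-Bw\|+\|w\|.$$

Minimization problems of this type also occur in $\ell^1$-optimal control [4].

### 1.3 Computability

Programs are Turing machines, numbered in a fixed effective way. We use three classical facts [12, 15].

1. No algorithm decides whether a given program halts.
2. No algorithm stops for every program $P$, answers $0$ whenever $P$ halts with output $0$, and answers $1$ whenever $P$ halts with output $1$.
3. One machine with finitely many counters, which it can increment, decrement and test for zero, can simulate every program from its number.

We call an index function $\varphi$ *effective* if there is a computable map $N:\mathbb N_0\to\mathbb N_0$ with $\varphi(2^{-N(j)})\le4^{-j}$ for all $j$. Every computable index function is effective. This covers all Hölder rates and all iterated logarithmic rates.

For $0<\delta<1$ put $n(\delta):=\lceil\log_2(1/\delta)\rceil$. Given an effective $\varphi$, the map $N$ is unbounded, so there is a least $j=j(\delta)$ with $N(j)\ge n(\delta)$. For small $\delta$ we have $j\ge1$ and $\delta\le2^{-N(j-1)}$. Hence

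$$2^{-j(\delta)}\ge\tfrac12\sqrt{\varphi(\delta)}\quad\text{for all small }\delta. \tag{1.4}$$

## 2 Existence, convergence, optimality

Filter banks satisfy $\mathcal R(A^*)\subseteq\ell^2\subseteq c_0$. By [6, Proposition 2.2], the set $S$ is non-empty, (1.2) has minimizers, and their distance to $S$ tends to zero with $\delta$ under a suitable parameter choice. Only the speed of convergence is in question.

**Lemma 2.1.** *Let $A$ have standard form and let $x=(\rho,w)$ minimize (1.2). Then there are $\eta\in Y$ and $a\ge0$ with*

$$y^\delta-Bw=\rho+a\eta,\qquad \eta\in\partial\|\cdot\|(\rho),\qquad B^*\eta\in\partial\|\cdot\|(w). \tag{2.1}$$

*For $p=2$ one can take $a=\alpha$.*

*Proof.* By the sum and chain rules there is $\eta$ such that $A^*\eta\in\partial\|\cdot\|(x)$ and $\alpha\eta$ is a subgradient of $\frac1p\|\cdot\|_Y^p$ at $y^\delta-Ax$. If this residual is non-zero, it is a positive multiple of $\eta$. Otherwise take $a=0$. For $p=2$ the residual equals $\alpha\eta$. □

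The next lemma is a routine compactness argument.

**Lemma 2.2.** *Let $A$ be a filter bank and let $S=\{x^\dagger\}$ with sparse $x^\dagger$. Then (1.3) holds with a linear $\varphi$.*

*Proof.* Let $I$ be the support of $x^\dagger$ and put

$$D(\zeta):=\sum_{i\in I}\operatorname{sgn}(x_i^\dagger)\zeta_i+\sum_{i\notin I}|\zeta_i|.$$

Then $D(\zeta)\le\|x^\dagger+\zeta\|-\|x^\dagger\|$, with equality for small $\|\zeta\|$. So it suffices to find $n$ with $\|\zeta\|/n\le D(\zeta)+n\|A\zeta\|_Y$ for all $\zeta$.

If there is none, we find $\zeta^{(n)}$ of norm one with $D(\zeta^{(n)})+n\|A\zeta^{(n)}\|_Y<1/n$. Since $D(\zeta^{(n)})\ge-1$, we have $A\zeta^{(n)}\to0$. A subsequence converges componentwise to some $\zeta\in\ell^1$. Each row of $A$ is sparse, so $A\zeta=0$, and Fatou's lemma gives $D(\zeta)\le0$. Thus $x^\dagger+t\zeta\in S$ for small $t>0$, which forces $\zeta=0$. But then $D(\zeta^{(n)})\to1$ along the subsequence, a contradiction. □

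## 3 Construction of the operator

We write $\operatorname{med}$ for the median of three numbers and apply it to vectors componentwise. Its link to the $\ell^1$-norm is the elementary inequality

$$\sum_{j=1}^3|t-t_j|\ge\sum_{j=1}^3|\bar t-t_j|+|t-\bar t|,\qquad \bar t:=\operatorname{med}(t_1,t_2,t_3). \tag{3.1}$$

### 3.1 Computing with medians

A *machine* has finitely many registers, holding a vector $R$, and finitely many instructions. Instruction $q$ reads $\tau:=\min\{1,R_{j(q)}\}$ from a fixed register and replaces $R$ by $R+b_q+\tau c_q$, where $b_q,c_q$ are fixed rational vectors. It then passes control to $q^0$ if $\tau=0$ and to $q^1$ otherwise. A successor may be the symbol *stop*, after which $R$ stays constant. A run is *proper* if all registers remain non-negative and $\tau\in\{0,1\}$ whenever $q^0\ne q^1$.

The *state* of the machine is the vector $v=(s,R,(\tau_q)_q)$. Here $s$ is the unit vector $\mathbf e_q$ of the current instruction, with $\mathbf e_{\rm stop}:=0$, and $\tau_q:=\min\{s_q,R_{j(q)}\}$.

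**Lemma 3.1.** *For each machine there are rational matrices $W_1,W_2,W_3$ such that the states of every proper run satisfy*

$$v_{k+1}=\operatorname{med}(W_1v_k,W_2v_k,W_3v_k).$$

*Proof.* The next values of $s$ and $R$ are

$$s'=\sum_q\bigl(\tau_q\mathbf e_{q^1}+(s_q-\tau_q)\mathbf e_{q^0}\bigr),\qquad R'=R+\sum_q(s_qb_q+\tau_qc_q).$$

They are linear in $v$, and hence medians of three equal linear forms. By non-negativity, $\tau_q'=\operatorname{med}(0,s_q',R'_{j(q)})$. □

A *script* is a program which, while running, may issue commands to increase a number $l$ or to decrease a number $r$ by a non-negative dyadic rational. Initially $l=0$ and $r=1$, and the script must keep $l\le r$. It may terminate or run forever.

**Lemma 3.2.** *There are a machine with two distinguished registers $l,r$ and rational vectors $v',v''$ with the following property. If $e\in\mathbb N_0$ is the number of a script, the run starting at $v_0=v'+2^{-e}v''$ is proper and executes the commands of the script in order, none of them earlier than the script does. If the script terminates, the run stops with all registers other than $l,r$ equal to zero.*

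*Proof.* Initially an input register $X$ holds $2^{-e}$, register $r$ holds $1$, and all others hold $0$. The first instruction reads an empty register and changes no register. So all $\tau_q$ vanish initially, and $v_0$ has the stated form.

On registers holding integers, our instructions include incrementing, decrementing and testing for zero. They can also add a rational constant to a register, or a rational multiple of any register whose content lies in $[0,1]$.

To recover $e$, the machine adds $2X$ to an empty register $X'$ and then subtracts $\min\{1,X'\}$ from $X'$. The result is $1$ if $X=1$ and $0$ if $X\le\frac12$, so the machine may branch on it. In the second case it doubles $X$, increments a counter and repeats. At the end the counter holds $e$.

The machine then simulates the script by fact 3 of Section 1.3, using at least one step for each step of the script. To execute a command it loads the required dyadic number into a work register $Z$ by the operations $Z\leftarrow0$, $Z\leftarrow1$, $Z\leftarrow Z/2$ and $Z\leftarrow(Z+1)/2$. It then adds $Z$ to $l$ or subtracts $Z$ from $r$ in one step. If the script terminates, the machine clears the other registers and stops. □

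We fix this machine from now on. For a given script, $l_k$ and $r_k$ denote the contents of $l$ and $r$ after $k$ steps of the machine. Thus $l_k\uparrow l_\infty$ and $r_k\downarrow r_\infty$, with $0\le l_\infty\le r_\infty\le1$.

### 3.2 The filter bank

Choose a rational $\theta\in(0,\frac15]$ such that $\theta\sum_j\|W_j\|\le\frac12$ both in the column sum norm and in the row sum norm. Put

$$\kappa:=\frac1{1-\theta},\qquad\lambda:=1+\kappa.$$

Then $\kappa-1=\theta\kappa$ and $1<\kappa\le\frac54$, so that $\kappa/\lambda^2\ge\frac15$ and $1/\lambda\ge\frac15$.

Let $w=(u,f,z,g,h)$, where $f,z,g,h$ are scalar sequences and each $u_k$ has the dimension of the machine's state. We write $u_k^l$ and $u_k^r$ for the components belonging to the registers $l$ and $r$. The operator $B$ and the data $y^\dagger$ have seven groups of rows, indicated by superscripts.

| group | $[Bw]_k$ | $y_0^\dagger$ |
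|---|---|---|
| $j=1,2,3$ | $12(u_k-\theta W_ju_{k-1})$ | $12v_0$ |
| 4 | $\lambda f_k$ | $\lambda$ |
| 5 | $\lambda(z_k-\theta z_{k-1}-f_k)$ | $0$ |
| 6 | $12(g_k-z_k+u_k^r)$ | $0$ |
| 7 | $12(h_k-z_k+u_k^l)$ | $0$ |

We set $y_k^\dagger:=0$ for $k\ne0$ and $A(\rho,w):=\rho+Bw$. The operator does not depend on the script. For script number $e$ the data are given by

$$y_0^\dagger=y'+2^{-e}y'' \tag{3.2}$$

with two fixed rational vectors $y',y''$.

Groups 1 to 3 run the machine. Groups 4 and 5 create a free parameter and carry it along with the computation. Groups 6 and 7 compare this parameter with $r_k$ and $l_k$.

## 4 Distance to norm minimizing solutions

Fix a script. Let $\chi_k$ be $1$ for $k=0$ and $0$ otherwise, and put

$$[M_j(u)]_k:=\theta W_ju_{k-1}+\chi_kv_0.$$

Define $\bar u_k:=\theta^kv_k$ for $k\ge0$ and $\bar u_k:=0$ for $k<0$. Lemma 3.1 and the choice of $\theta$ give

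$$\bar u=\operatorname{med}\bigl(M_1(\bar u),M_2(\bar u),M_3(\bar u)\bigr),\qquad\|\bar u_k\|_\infty\le2^{-|k|}. \tag{4.1}$$

For $t\in[0,1]$ let $w(t)$ vanish for $k<0$ and have the components

$$u_k=\bar u_k,\quad f_k=t\chi_k,\quad z_k=\theta^kt,\quad g_k=\theta^k(t-r_k),\quad h_k=\theta^k(t-l_k)$$

for $k\ge0$. Then $x(t):=(y^\dagger-Bw(t),w(t))$ solves (1.1).

**Proposition 4.1.** *We have $S=\{x(t):l_\infty\le t\le r_\infty\}$. Moreover,*

$$\|x(t)\|=\|S\|+2\sum_{k\ge0}\theta^k\max\{t-r_k,0\}\quad\text{for }l_\infty\le t\le1. \tag{4.2}$$

*Proof.* Groups 1 to 3 contribute $F(u):=12\sum_j\|u-M_j(u)\|$ to $\Phi$. Since $\sum_j\|M_j(u)-M_j(\bar u)\|\le\frac12\|u-\bar u\|$, relations (3.1) and (4.1) yield

$$F(u)\ge12\sum_j\|u-M_j(\bar u)\|-6\|u-\bar u\|\ge F(\bar u)+6\|u-\bar u\|.$$

We also have $\|u\|\ge\|\bar u\|-\|u-\bar u\|$ and

$$\|g\|+12\|g-z+u^r\|\ge\|z-\bar u^r\|-\|u^r-\bar u^r\|+11\|g-z+u^r\|.$$

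The same estimate holds with $h,l$ in place of $g,r$. Writing $\varepsilon_k:=z_k-\theta z_{k-1}-f_k$, we obtain

$$\Phi(w)\ge F(\bar u)+\|\bar u\|+G(f,z)+4\|u-\bar u\|+11\|g-z+u^r\|+11\|h-z+u^l\|,$$

where

$$G(f,z):=\|f\|+\lambda\|f-\chi\|+\lambda\|\varepsilon\|+\|z\|+\|z-\bar u^r\|+\|z-\bar u^l\|.$$

Equality holds in this estimate for $\Phi$ if its last three terms vanish. So $w$ is a minimizer if and only if they vanish and $(f,z)$ minimizes $G$.

We have

$$|z_k|+|z_k-\bar u_k^r|+|z_k-\bar u_k^l|\ge z_k+\bar u_k^r-\bar u_k^l, \tag{4.3}$$

with equality exactly if $\bar u_k^l\le z_k\le\bar u_k^r$. Since $\sum_kz_k=\kappa\sum_k(f_k+\varepsilon_k)$, it follows that

$$G(f,z)\ge\sum_k(\bar u_k^r-\bar u_k^l)+\sum_k\bigl(\lambda|\varepsilon_k|+\kappa\varepsilon_k\bigr)+\sum_k\bigl(|f_k|+\kappa f_k+\lambda|f_k-\chi_k|\bigr).$$

The second sum is minimal exactly for $\varepsilon=0$. Because $\lambda=1+\kappa$, the third is minimal exactly for $f=t\chi$ with $t\in[0,1]$. These two conditions determine the summable sequence $z$ as the one in $w(t)$. Equality in (4.3) for all $k$ then means $l_\infty\le t\le r_\infty$. This interval is non-empty, which proves the description of $S$.

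For $l_\infty\le t\le1$ the only loss occurs in (4.3), and it equals $2\theta^k\max\{t-r_k,0\}$. □

The next lemma shows that regularized solutions cannot anticipate commands that are executed late in the run.

**Lemma 4.2.** *Let $n\in\mathbb N_0$ and $\delta\ge0$. Let $y^\delta$ arise from $y^\dagger$ by subtracting $\delta$ in group 5 at $k=n+1$. If $x=(\rho,w)$ satisfies (2.1) with $\eta\in Y$, $a\ge0$ and $a+\delta\ge2^{-n}$, then*

$$\operatorname{dist}(x,S)\ge r_n-r_\infty.$$

*Proof.* Put $d:=y^\delta-Bw$ and $\xi:=B^*\eta$. All components of $\eta$ and $\xi$ lie in $[-1,1]$. For each scalar row $i$, (2.1) implies

$$\eta_i>-1\ \Rightarrow\ d_i\ge a\eta_i,\qquad\qquad\eta_i<1\ \Rightarrow\ d_i\le a\eta_i. \tag{4.4}$$

With $\mu_k:=\lambda\eta_k^5$, the table in Section 3.2 gives

$$\xi_k^g=12\eta_k^6,\qquad\xi_k^h=12\eta_k^7,\qquad\mu_k=\lambda\eta_k^4-\xi_k^f, \tag{4.5}$$

$$\mu_k-\theta\mu_{k+1}=\xi_k^z+\xi_k^g+\xi_k^h, \tag{4.6}$$

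$$\xi_k^u=12\sum_{j=1}^3\bigl(\eta_k^j-\theta W_j^{\mathsf T}\eta_{k+1}^j\bigr)+\xi_k^g\mathbf e_r+\xi_k^h\mathbf e_l. \tag{4.7}$$

*Step 1: accuracy of the computation.* By (4.7), each component of $\eta^1+\eta^2+\eta^3$ has modulus at most $\frac12+\frac2{12}<1$. So at most one of its three summands equals $1$, and at most one equals $-1$. By (4.4), at least two of the corresponding components of $d^1,d^2,d^3$ are at most $a$, and at least two are at least $-a$. Their median therefore lies in $[-a,a]$. Since $d^j=12(M_j(u)-u)$, we get

$$\bigl\|u-\operatorname{med}\bigl(M_1(u),M_2(u),M_3(u)\bigr)\bigr\|_\infty\le\frac a{12}.$$

The median is non-expansive in the maximum norm, so (4.1) gives $\|u-\bar u\|_\infty\le\frac a{12}+\frac12\|u-\bar u\|_\infty$. Thus $\|u-\bar u\|_\infty\le a/6$.

Next, $|\eta_k^6|\le\frac1{12}$ implies $d_k^6=a\eta_k^6$, and hence $|g_k-z_k+u_k^r|\le a/144$. Altogether,

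$$g_k\le z_k-\theta^kr_k+\frac a5\quad\text{for }k\ge0. \tag{4.8}$$

*Step 2: the start.* If $\eta_0^4<1$, then $\rho_0^4\le0$. In every element of $S$ this component is at least $\lambda(1-r_\infty)\ge r_n-r_\infty$, and the assertion follows. So we may assume $\eta_0^4=1$. Then (4.5) gives $\mu_0\ge\kappa$.

*Step 3: consequences of $\mu_k\ge\kappa$.* Suppose that $\mu_k\ge\kappa$ for some $k\ge0$. Then $d_k^5\ge a\kappa/\lambda$ by (4.4), which implies

$$z_k\le\theta z_{k-1}+f_k-\frac{a+\delta\chi_{k-n-1}}5. \tag{4.9}$$

If $k\ge1$, we also have $f_k\le0$. Otherwise $\xi_k^f=1$, so $\eta_k^4>0$ by (4.5), and (4.4) would give $-\lambda f_k=d_k^4\ge0$.

Finally, if $g_k<0$ or $z_k<0$, one of the three terms on the right-hand side of (4.6) equals $-1$, so their sum is at most $1$. Then $\theta\mu_{k+1}\ge\kappa-1=\theta\kappa$, that is, $\mu_{k+1}\ge\kappa$.

*Step 4: conclusion.* Put $t:=f_0+\theta z_{-1}$ and assume $t<r_n$. Starting from $\mu_0\ge\kappa$, Step 3 and (4.8) give successively, for $k=0,\dots,n$,

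$$z_k\le\theta^kt-\frac a5,\qquad g_k\le\theta^k(t-r_k)<0,\qquad\mu_{k+1}\ge\kappa.$$

Since $t<1$, estimate (4.9) now shows

$$z_{n+1}<\theta^{n+1}-\frac{a+\delta}5\le0.$$

From here on, Step 3 gives $z_k<0$ and $\mu_k\ge\kappa$ for all $k>n$ by induction. This contradicts $\eta\in\ell^2$.

Hence $f_0+\theta z_{-1}\ge r_n$. On $S$ the same linear functional is at most $r_\infty$, and its norm is one. This proves the lemma. □

Lemmas 2.1 and 4.2 yield, for every $p\ge1$,

$$E(\delta)\ge r_{n(\delta)}-r_\infty\quad\text{for }0<\delta<1. \tag{4.10}$$

For $p=2$ and exact data they show that every minimizer $x_\alpha$ of $T_\alpha^{y^\dagger}$ satisfies

$$\operatorname{dist}(x_\alpha,S)\ge r_{n(\alpha)}-r_\infty\quad\text{for }0<\alpha<1. \tag{4.11}$$

## 5 Undecidability of convergence rates

**Theorem 5.1.** *Let $A$ be the filter bank on $\mathbb Z$ from Section 3.2. There is an algorithm which assigns to every program $P$ finite data $y^\dagger$, supported at $k=0$, with the following properties.*

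*(i) All $x^\dagger\in S$ satisfy $\|x_k^\dagger\|\le C2^{-|k|}$, with $C$ independent of $P$.*

*(ii) If $P$ halts, then $S$ consists of one sparse element and (1.3) holds with linear $\varphi$. In particular, the convergence rate is $O(\delta)$.*

*(iii) If $P$ does not halt, then (1.3) fails for every $\beta>0$ and every index function. Moreover,*

$$\lim_{\delta\to0}\frac{E(\delta)}{\varphi(\delta)}=\infty\quad\text{for every effective index function }\varphi.$$

*For $p=2$ and exact data, also $\operatorname{dist}(x_\alpha,S)/\varphi(\alpha)\to\infty$ as $\alpha\to0$ for every such $\varphi$.*

*Proof.* Consider the script which runs all programs $i\in\mathbb N_0$ on all inputs $j\in\mathbb N_0$ in an interleaved fashion. Whenever program $i$ halts on input $j$ with some output $N$, the script idles for $N$ steps, decreases $r$ by $2^{-i-j-2}$, and resumes its work. The decrements sum to at most one, and $l$ stays zero.

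We modify this script by inserting one step of $P$ after each of its steps. If $P$ halts, the modified script decreases $r$ to zero and terminates. Its number can be computed from $P$, and we define $y^\dagger$ by (3.2).

Assertion (i) follows from Proposition 4.1 and (4.1).

If $P$ halts, then $l_\infty=r_\infty=0$ and $v_k=0$ for large $k$. So $S=\{x(0)\}$ and $x(0)$ is sparse. Lemma 2.2 gives (ii).

Suppose that $P$ does not halt. Then infinitely many decrements occur, so $r_k>r_\infty$ for all $k$. By (4.2) and dominated convergence,

$$\|x(t)\|-\|S\|=o(t-r_\infty)\quad\text{as }t\downarrow r_\infty.$$

On the other hand, $Ax(t)=y^\dagger$ and $\operatorname{dist}(x(t),S)\ge t-r_\infty$. This excludes (1.3).

Now let $\varphi$ be effective, and let $i$ be the number of a program computing the associated map $N$. Since $N(j(\delta))\ge n(\delta)$, the decrement belonging to the pair $(i,j(\delta))$ is executed after step $n(\delta)$. By (1.4),

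$$r_{n(\delta)}-r_\infty\ge2^{-i-j(\delta)-2}\ge2^{-i-3}\sqrt{\varphi(\delta)}$$

for small $\delta$. The remaining assertions follow from (4.10) and (4.11). □

**Corollary 5.2.** *For this fixed operator, each of the following properties of finite data $y^\dagger$ is undecidable:*

*(a) condition (1.3) holds with a linear index function;*

*(b) condition (1.3) holds with some index function;*

*(c) $E(\delta)=O(\varphi(\delta))$, where $\varphi$ is any fixed concave effective index function;*

*(d) $E(\delta)=O(\varphi(\delta))$ for some effective index function $\varphi$.*

*Proof.* For the data of Theorem 5.1, each property holds if and only if $P$ halts. In (c) we use that $\delta=O(\varphi(\delta))$ for concave $\varphi$. □

**Remark 5.3.** Property (a) is the one characterized by the range conditions of [6, Theorem 4.3]. So no equivalent reformulation of those conditions can be checked by an algorithm, even for filter banks.

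**Remark 5.4.** Knowing that the linear rate holds gives no control of its constant. Take the script which runs $P$, then decreases $r$ to zero and terminates. If $P$ halts after $T\ge1$ steps, the rate is linear, but $E(2^{-T})\ge1$ by (4.10). A constant $c$ with $E(\delta)\le c\,\delta$ on $(0,1)$ is therefore at least $2^T$. No computable function of the number of digits of $y^\dagger$ bounds it.

**Remark 5.5.** The operator is built for the purpose. It has many channels and relies on exact relations such as $\lambda=1+\kappa$. Theorem 5.1 limits what can be proved for filter banks in general. It makes no claim about generic filter coefficients.

## 6 Unique norm minimizing solution

Uniqueness does not make rates decidable, and it does not guarantee any prescribed effective rate.

**Theorem 6.1.** *Let $A$ be as in Section 3.2 and fix an effective index function $\varphi$. There is an algorithm which assigns to every program $P$ finite data with exactly one norm minimizing solution, such that (i) and (ii) of Theorem 5.1 hold. If $P$ does not halt, then (1.3) fails for every $\beta>0$ and every index function, and $E(\delta)/\varphi(\delta)\to\infty$ as $\delta\to0$.*

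*Proof.* Use the script which, for $j=0,1,2,\dots$, computes $N(j)$, idles for $N(j)$ steps and then decreases $r$ from $2^{-j}$ to $2^{-j-1}$. Interleave it with $P$ as before. In both cases $l_\infty=r_\infty=0$, so $S=\{x(0)\}$. If $P$ does not halt, then $r_k>0$ for all $k$, and

$$r_{n(\delta)}\ge2^{-j(\delta)}\ge\tfrac12\sqrt{\varphi(\delta)}$$

for small $\delta$. The rest is as in the proof of Theorem 5.1. □

Here the data depend on $\varphi$. The next result shows that this cannot be avoided.

**Proposition 6.2.** *Let $A$ be any filter bank on $\mathbb Z$ in standard form, let $y^\dagger$ be finite, and let $S=\{x^\dagger\}$. Take $p=2$ and $\alpha=\delta$. Then there is an effective index function $\varphi$ such that, for small $\delta$, all minimizers $x$ of (1.2) satisfy $\|x-x^\dagger\|\le\varphi(\delta)$.*

*Proof.* Let $A_j=0$ for $|j|>J$. We consider only those $n>J$ for which $[-n,n]$ contains the support of $y^\dagger$. Let $V_n$ be the least norm of a solution supported in $[-n,n]$. Truncating $w$ and using the continuity of $\Phi$, we see that $V_n\downarrow\|S\|$.

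Let $Q_n$ be the non-empty rational polytope of all $x$ supported in $[-n,n]$ with

$$\|x\|\le V_n+\tfrac1n,\qquad\|[Ax-y^\dagger]_k\|_\infty\le\tfrac1n\quad\text{for }|k|\le n-J.$$

The rational numbers

$$\gamma_n:=\operatorname{diam}Q_n+2\Bigl(V_n+\tfrac1n-\min_{x\in Q_n}\|x\|\Bigr)$$

can be computed from $n$.

Take any points $x^{(n)}\in Q_n$. Each componentwise limit of a subsequence solves (1.1) and has norm at most $\|S\|$, so it equals $x^\dagger$. Thus $x^{(n)}\to x^\dagger$ componentwise. Since also $\limsup\|x^{(n)}\|\le\|x^\dagger\|$, the convergence holds in norm. Hence $\gamma_n\to0$.

Now let $x\in\ell^1$ satisfy $\|x\|\le\|S\|+\frac1n$ and $\|Ax-y^\dagger\|_Y\le\frac1n$. Its restriction to $[-n,n]$ lies in $Q_n$, and the remaining part has norm at most $V_n+\frac1n-\min_{Q_n}\|\cdot\|$. The same holds for $x^\dagger$, so $\|x-x^\dagger\|\le\gamma_n$.

For a minimizer $x$ of (1.2), comparison with $x^\dagger$ gives

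$$\|x\|\le\|S\|+\frac\delta2,\qquad\|Ax-y^\dagger\|_Y\le\delta+\sqrt{\delta^2+2\delta\|y^\dagger\|}.$$

Given $j$, we search for $n$ with $\gamma_n\le4^{-j-1}$. We can then compute a rational $\delta_j>0$ such that the error is at most $4^{-j-1}$ for all $\delta\le\delta_j$, and we may arrange $\delta_{j+1}\le\delta_j/2$. A piecewise linear index function with $\varphi(\delta_j)=4^{-j}$ has the required properties. □

## 7 Other methods

Replacing Tikhonov regularization by another algorithm does not produce guaranteed accuracy, even for exact data.

**Theorem 7.1.** *Let $A$ be as in Section 3.2. No algorithm returns, for all exactly given data of the form (3.2), a finite sequence $x$ with $\operatorname{dist}(x,S)<\frac12$.*

*Proof.* Given a program $P$, let $e(P)$ be the number of the following script. It runs $P$, decreases $r$ to $0$ if the output is $0$, and increases $l$ to $1$ if the output is $1$. By Proposition 4.1 we have $S=\{x(0)\}$ in the first case and $S=\{x(1)\}$ in the second.

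Apply the supposed algorithm to the data (3.2) with $e=e(P)$. It stops for every $P$. The component $f_0$ of its result is smaller than $\frac12$ in the first case and larger than $\frac12$ in the second. This contradicts fact 2 of Section 1.3. □

In two dimensions, all these problems fit into one equation.

**Theorem 7.2.** *There are a filter bank on $\mathbb Z^2$ in standard form and finite data supported at the origin for which no algorithm returns, for every $j\in\mathbb N$, a finite sequence $x$ with $\operatorname{dist}(x,S)\le2^{-j}$.*

*In particular, no norm minimizing solution is a computable element of $\ell^1$, and no computable sequence of finite iterates satisfies $\operatorname{dist}(x^{(n)},S)=O(\varphi(1/n))$ with an effective $\varphi$.*

*Proof.* We index $\mathbb Z^2$ by $(k,e)$. The unknowns apart from $\rho$ are $w_{k,e}$, as in Section 3.2, and scalars $b_{k,e},c_{k,e}$. Choose an integer $K>2(1+\|y'\|+\|y''\|)$, with $y',y''$ from (3.2). The rows at $(k,e)$ are

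$$[Bw_{\cdot,e}]_k-b_{k,e}\,y'-c_{k,e}\,y'',\qquad K\bigl(b_{k,e}-\tfrac12b_{k,e-1}\bigr),\qquad K\bigl(c_{k,e}-\tfrac14c_{k,e-1}\bigr).$$

The data equal $K$ in the last two rows at the origin and vanish elsewhere.

The last two rows match the data exactly for $\bar b_{0,e}=2^{-e}$ and $\bar c_{0,e}=4^{-e}$, $e\ge0$, with all other entries zero. For general $b,c$ they contribute at least $\frac K2(\|b-\bar b\|+\|c-\bar c\|)$ to $\Phi$. The remaining terms of $\Phi$ are Lipschitz in $(b,c)$ with a constant smaller than $K/2$. Thus every minimizer has $b=\bar b$ and $c=\bar c$.

The minimization over $w$ now decouples. For each $e\ge0$, the sequence $2^ew_{\cdot,e}$ is a minimizer of the one-dimensional problem with data (3.2). Let $e=e(P)$ be as in the previous proof, and let $x$ have distance at most $2^{-e-2}$ from $S$. Then $2^ef_{0,e}\le\frac14$ if $P$ outputs $0$, and $2^ef_{0,e}\ge\frac34$ if $P$ outputs $1$. An algorithm as in the theorem would again contradict fact 2.

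A computable element of $S$ would provide such an algorithm. So would computable iterates with an effective rate, because an integer bound for the $O$-constant can be built into the algorithm. □

## 8 Examples

We transfer Theorems 5.1, 6.1 and 7.1 to two familiar classes of operators. Both examples use the following observation. Suppose we add to a filter bank in standard form finitely many rational sparse columns of $\ell^1$-norm less than one, together with their shifts. Any use of the new columns can be replaced by unit impulses, with the same image and a strictly smaller norm. Hence neither $S$ nor the minimizers of (1.2) change, apart from additional zero components. Lemma 2.2 applies to the enlarged filter bank as well.

**Example 8.1 (tight frames).** The operator can be chosen such that $AA^*$ is a multiple of the identity. So the slow convergence is not caused by small singular values.

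For the operator of Section 3.2, $AA^*$ is a periodic rational band matrix. For every unordered pair of distinct scalar rows $i,i'$ with entry $\gamma\ne0$, add $|\gamma|\,bb^{\mathsf T}$ with $b=\mathbf e_i-\operatorname{sgn}(\gamma)\mathbf e_{i'}$. The result is diagonal. Adding non-negative rational multiples of $\mathbf e_i\mathbf e_i^{\mathsf T}$ makes the diagonal constant.

Each non-zero term added has the form $\frac mn\,bb^{\mathsf T}$ with $m,n\in\mathbb N$ and $\|b\|\le2$. It is produced by appending $9mn$ copies of the column $b/(3n)$, whose norm is less than one. Up to shifts, only finitely many columns are needed.

**Example 8.2 (deconvolution with missing samples).** The operator can instead be chosen of the form

$$Ax=(\psi*x)|_\Lambda,\qquad x\in\ell^1(\mathbb Z),$$

with one finite scalar filter $\psi$ and a periodic set $\Lambda\subset\mathbb Z$. The index $k$ in Theorem 5.1 then counts periods.

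First replace each scalar row of $B$, $y^\dagger$ and $y^\delta$ by $L$ copies, each divided by $L$, and give each copy its own component of $\rho$. This leaves $\Phi$ unchanged and does not increase the noise. By (2.1), the $L$ components of $\rho$ belonging to one original row are equal, since they arise from the same number by soft thresholding at level $a$. Summing them and averaging the corresponding components of $\eta$ gives (2.1) for the original problem, with $La$ in place of $a$ and with the same distance to $S$. So all results persist. We choose $L$ so large that the new filter matrices satisfy

$$\sum_k|[B_k]_{ij}|<1\quad\text{for all }i,j. \tag{8.1}$$

Assign distinct powers of ten $\sigma_i$ and $\omega_j$ to the row channels $i$ and the column channels $j$ of $B$. Let the integer $M$ exceed six times the largest of them. Then the numbers

$$\sigma_i,\qquad\omega_j,\qquad\sigma_{i'}-\sigma_i+\omega_j\quad(i'\ne i)$$

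are pairwise distinct modulo $M$. The differences $\sigma_i-\omega_j$ are also pairwise distinct and non-zero modulo $M$. Define

$$\Lambda:=\bigcup_i(\sigma_i+M\mathbb Z),\qquad\psi_0:=1,\qquad\psi_{\sigma_i-\omega_j+Mk}:=[B_k]_{ij},$$

and let $\psi$ vanish elsewhere.

The columns of $x\mapsto(\psi*x)|_\Lambda$ at positions in $\sigma_i+M\mathbb Z$ are the unit impulses. Those at positions in $\omega_j+M\mathbb Z$ are the columns of $B$. Every other column is zero or consists of a single one of the scalar filters in (8.1), so its norm is less than one and the observation above applies. Thus, for this one deconvolution problem, no algorithm distinguishes finite data with the linear rate from finite data with no computable rate.
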